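\documentclass[11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}

\title{A Short Proof of the Error Bound for Self-Supervised\\ Image Denoising with Denaturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A denoiser can be trained on noisy images of a specimen that changes while it is observed. Waida, Yamazaki, Tokuhisa, Wada, and Wada proved a non-asymptotic error bound for this approach, using Rademacher complexity, a contraction inequality, and an entropy integral for Lipschitz functions. In this paper, we prove their theorem in about one page, from Jensen's and Markov's inequalities. We dominate the error by the empirical mean of one bounded scalar function, which involves a fixed model in place of the trained one, and we estimate one exponential moment of that mean. The argument also removes two hypotheses of the theorem, gives explicit constants, and improves the sampling term from $\sqrt{\log(M/\delta)/(M\wedge N)}$ to $\log(1/\delta)/(M\wedge N)$, where $M$ is the number of image sequences, $N$ is the number of observation times, and $\delta$ is the failure probability.
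\end{abstract}

\section{Introduction}
\label{sec:introduction}
The framework called \emph{Noise2Noise}~\cite{lehtinen2018noise} trains a denoiser without clean data, by regressing one noisy copy of an image on another. Its population theory is developed in~\cite{zhussip2019extending,huang2021neighbor}, and \cite{klug2023analyzing} give a finite-sample analysis for linear denoisers; see~\cite{tachella2026self} for a survey. In applications such as dynamic medical imaging~\cite{xu2021deformed}, however, the underlying image changes between exposures.

To cover this situation, Waida et al.~\cite{waida2024investigating} give the observation time to the denoiser as an additional input. Their main result, \cite[Theorem~1]{waida2024investigating}, bounds the distance between the clean image and the prediction of an empirical risk minimizer over a Lipschitz class. Their proof, which is the only one we are aware of, goes through uniform convergence over that class.

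In this paper, we show that the theorem needs no empirical process theory. Our contributions are the following:
\begin{itemize}
    \item We give a short and self-contained proof of \cite[Theorem~1]{waida2024investigating}. It contains a single deviation estimate, which is derived directly, and it uses no complexity measure and no union bound.
    \item The same proof gives a stronger statement. The sampling term is of order $\log(1/\delta)/(M\wedge N)$, the restriction $\delta>Me^{-N}$ disappears, and the images within one sequence need not be i.i.d.
\end{itemize}

\section{Preliminaries}
\label{sec:preliminaries}
We first recall the setting of~\cite{waida2024investigating} and then outline the proof given there.

\subsection{Problem Setting}
\label{subsec:setting}
The unknown clean image $\x_0\in\mathbb{R}^d$ is fixed, so we omit conditioning on it. At time $t\in[0,1]$ it has been denatured into $\phi_t(\x_0)$, where $\phi_0(\x_0)=\x_0$. The noisy images form an $\mathbb{R}^d$-valued process $(\y_t)_{t\in[0,1]}$, and $\tau$ is a random time in $(0,1]$ independent of this process. The data come from $M$ copies $(\y_{t,j})_{t\in[0,1]}$ of the process and $N$ copies $\tau_i$ of the time, and these $M+N$ objects are independent. As in~\cite{waida2024investigating}, a process evaluated at an independent random time is understood to be a random variable whose law is found by conditioning on that time.

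\begin{assumption}[Assumption~1 in~\cite{waida2024investigating}]
\label{assumption:data}
The process and the denaturation satisfy:
\begin{enumerate}
    \item[\textbf{\textup{(A)}}] $\E[\y_t]=\phi_t(\x_0)$ for all $t\in[0,1]$.
    \item[\textbf{\textup{(B)}}] $\phi_t(\x)\to\phi_0(\x)$ as $t\downarrow0$, for all $\x\in\mathbb{R}^d$.
    \item[\textbf{\textup{(C)}}] $\y_t$ and $\y_{t'}$ are independent whenever $t\neq t'$.
\end{enumerate}
\end{assumption}

Write $Z=(\y_0,\tau,\y_\tau)$ and $Z_{i,j}=(\y_{0,j},\tau_i,\y_{\tau_i,j})$. We record two immediate properties of this sampling scheme.
\begin{enumerate}
    \item[\textbf{(S1)}] \emph{The images $\y_0$ and $\y_\tau$ are independent, and $\E[\y_\tau]=\E[\phi_\tau(\x_0)]$.} Indeed, given $\tau=t>0$, the law of $(\y_0,\y_\tau)$ is a product measure by \textbf{(C)}. Its first factor does not depend on $t$, and its second factor has mean $\phi_t(\x_0)$ by \textbf{(A)}. Integrating over $t$ gives both claims.
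    \item[\textbf{(S2)}] \emph{Triples $Z_{i,j}$ with pairwise distinct $i$ and pairwise distinct $j$ are independent copies of $Z$.} Indeed, $Z_{i,j}$ involves only the $i$-th time and the $j$-th process.
\end{enumerate}

Let $U=[0,1]^d$ and $L>0$. The class $\F$ consists of all $f:U\times[0,1]\to\mathbb{R}^d$ with $f(\bm{0},0)=\bm{0}$ whose $d$ coordinates are each $L$-Lipschitz for the Euclidean distance. The input $\y_0$ takes values in $U$, as it must for the risks below to be defined. With the notation
\begin{align*}
    \Eh[g]=\frac{1}{MN}\sum_{j=1}^{M}\sum_{i=1}^{N}g(Z_{i,j}),
    \qquad
    \ell_f(\bm{u},t,\bm{v})=\|f(\bm{u},t)-\bm{v}\|_2^2,
\end{align*}
the population risk of $f$ is $\E[\ell_f(Z)]$ and its empirical risk is $\Eh[\ell_f]$. An Empirical Risk Minimizer (ERM) $\widehat{f}$ over $\F$ yields the prediction $\widehat{\x}_0=\frac{1}{M}\sum_{j=1}^{M}\widehat{f}(\y_{0,j},0)$. The approximation error and the gap term of~\cite{waida2024investigating} are
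\begin{align*}
    E_{\F}=\inf_{f\in\F}\E[\ell_f(Z)],
    \qquad
    G_\phi=\|\E[\phi_\tau(\x_0)]-\x_0\|_2^2 .
\end{align*}

\subsection{Background from Technical Viewpoints}
\label{subsec:background}
The proof in~\cite{waida2024investigating} reduces the error $\|\widehat{\x}_0-\x_0\|_2^2$ to three random quantities and treats them separately. The mean of the $\tau_i^2$ is controlled by Hoeffding's inequality. The mean of the target images is controlled pixel by pixel and sequence by sequence, by Hoeffding's inequality and a union bound. The empirical risk takes most of the work. It is handled by a Rademacher generalization bound and Talagrand's contraction inequality~\cite{mohri2018foundations}, an entropy integral for Lipschitz classes~\cite{von2004distance}, another union bound, and a third use of Hoeffding's inequality.

\section{An Augmented Loss}
\label{sec:augmented loss}
We replace these three quantities by a single one.

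\subsection{Definition}
\label{subsec:definition}
For $f\in\F$, define
\begin{align}
\label{eq:augmented loss}
    h_f(\bm{u},t,\bm{v})=dL^2t^2+\|f(\bm{u},t)-\bm{v}\|_2^2+\|\bm{v}-\x_0\|_2^2 .
\end{align}
The three terms pay for the three steps from $f(\bm{u},0)$ to $f(\bm{u},t)$, then to $\bm{v}$, and then to $\x_0$. For the first step, summing the Lipschitz condition over the coordinates gives
\begin{align}
\label{eq:time lipschitz}
    \|f(\bm{u},0)-f(\bm{u},t)\|_2^2\leq dL^2t^2 .
\end{align}
The function $h_f$ involves $\x_0$ and serves only the analysis. Since $h_f-\ell_f$ does not depend on $f$, an ERM also minimizes $\Eh[h_f]$ over $\F$.

\subsection{Relations to the Previous Work}
\label{subsec:related work}
The three steps above, and the comparison of $\widehat{f}$ with a fixed model, already appear in~\cite{waida2024investigating}. We add two observations. First, $\widehat{\x}_0$ evaluates $\widehat{f}$ only on the training images $\y_{0,j}$, so after the comparison no uniformity over $\F$ is needed. This alone would still leave three deviation estimates, one of them for a vector. Second, the variance of $\y_\tau$ is already controlled by terms on the right-hand side of the theorem. Hence we may bound the squared error of the mean target image by the mean of the squared errors, and the three estimates merge into one.

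The remaining ingredients are classical. The orthogonality used for Proposition~\ref{prop:population} is the one behind \emph{Noise2Noise}~\cite{lehtinen2018noise,zhussip2019extending,huang2021neighbor}. Writing a dependent sum as an average of sums of independent terms and applying Jensen's inequality is Hoeffding's method for $U$-statistics~\cite[Section~5]{hoeffding1963probability}; see also~\cite{janson2004large,pitcan2017concentration}. Bounding an exponential by its chord is also taken from~\cite{hoeffding1963probability}. We carry out these steps in full and invoke no result of the cited works.

\section{Theoretical Analysis}
\label{sec:theoretical analysis}
Throughout this section, we work in the setting of Section~\ref{subsec:setting} under Assumption~\ref{assumption:data}. As in~\cite{waida2024investigating}, we suppose that $\|\y_{\tau_i,j}\|_2\leq B_2$ almost surely for all $i,j$. By \textbf{(S2)}, the same bound holds for $\y_\tau$.

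\subsection{On the Population Risk}
In expectation, the augmented loss is controlled by the original risk, the squared time, and the gap term.

\begin{prop}
\label{prop:population}
Every $f\in\F$ satisfies $\E[h_f(Z)]\leq 3\E[\ell_f(Z)]+3dL^2\E[\tau^2]+G_\phi$.
\end{prop}

The proof is given in Appendix~\ref{app:proposition}.

\subsection{On Empirical Risk Minimizers}
We now state the main result.

\begin{thm}
\label{thm:main}
Let $\widehat{f}$ be an ERM over $\F$, let $\delta\in(0,1)$, and put
\begin{align*}
    b=dL^2+\bigl(L(d+1)+B_2\bigr)^2+\bigl(B_2+\sqrt{d}\bigr)^2 .
\end{align*}
Then, with probability at least $1-\delta$,
\begin{align}
\label{eq:main bound}
    \|\widehat{\x}_0-\x_0\|_2^2\leq 13E_{\F}+5G_\phi+13dL^2\E[\tau^2]+5b\min\left\{1,\frac{\log(1/\delta)}{M\wedge N}\right\}.
\end{align}
In particular, on the same event and with $C=13b$,
\begin{align}
\label{eq:original bound}
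    \|\widehat{\x}_0-\x_0\|_2^2\leq C\left(E_{\F}+G_\phi+L^2\E[\tau^2]+N^{-\frac12}+\sqrt{(M\wedge N)^{-1}\log(M/\delta)}\right).
\end{align}
\end{thm}

The proof is given in Appendix~\ref{app:theorem}. Inequality~\eqref{eq:original bound} is the conclusion of \cite[Theorem~1]{waida2024investigating}. There it is asserted with probability at least $1-4\delta$, for some $C$ independent of $M,N,\delta$, and under two further hypotheses: that $\delta>Me^{-N}$, and that $\y_{\tau_1,j},\dots,\y_{\tau_N,j}$ are i.i.d.\ for each $j$. That assertion is vacuous for $\delta\geq1/4$, so Theorem~\ref{thm:main} contains it in full. Our constant depends only on $d$, $L$, and $B_2$, and is thus uniform over all admissible clean images, denaturations, and laws of the data.

\begin{rmk}
The factor $d$ in front of $L^2\E[\tau^2]$ is not displayed in~\cite{waida2024investigating}, but any valid constant $C$ must contain it. Take $L=1$, $\tau\equiv1$, $\phi_t$ the identity, and $\y_t\equiv\x_0=(1,\dots,1)$. Then $\widehat{f}(\bm{u},t)=t\x_0$ belongs to $\F$ and has zero empirical and population risk. Hence $E_{\F}=G_\phi=0$, whereas $\|\widehat{\x}_0-\x_0\|_2^2=d=dL^2\E[\tau^2]$ for all $M$ and $N$.
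\end{rmk}

\begin{rmk}
Apart from boundedness, the proof uses the data only through \textbf{\textup{(S1)}}, \textbf{\textup{(S2)}}, and $\E[\y_0]=\x_0$. Thus condition \textbf{\textup{(B)}} is not needed. The theorem also holds if, given the times, each target image is drawn afresh from the law of $\y_t$ at $t=\tau_i$.
\end{rmk}

\section{Conclusion}
\label{sec:conclusion}
We have derived the error bound of~\cite{waida2024investigating}, with a faster sampling rate and fewer hypotheses, from one exponential moment of the augmented loss~\eqref{eq:augmented loss}. Two questions lie beyond this argument.
\begin{itemize}
    \item The quantity $E_{\F}$ includes the noise variance of the targets, so neither \eqref{eq:main bound} nor \eqref{eq:original bound} tends to zero as $M,N\to\infty$. It would be useful to have a bound in terms of the risk against the clean targets $\phi_\tau(\x_0)$.
    \item The practical algorithm of~\cite{waida2024investigating} adds auxiliary noise and a regularizer, and predicts from perturbed inputs. Neither theorem covers that predictor.
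\end{itemize}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:population}}
\label{app:proposition}
\begin{proof}
Let $\bm{m}=\E[\y_\tau]$. By \textbf{(S1)}, we have $G_\phi=\|\bm{m}-\x_0\|_2^2$, and the centered vector $\y_\tau-\bm{m}$ is independent of $\bm{m}-f(\y_0,0)$, hence orthogonal to it in mean square. Therefore,
\begin{align*}
    \E[\|\y_\tau-\x_0\|_2^2]
    &=G_\phi+\E[\|\y_\tau-\bm{m}\|_2^2]\\
    &\leq G_\phi+\E[\|\y_\tau-f(\y_0,0)\|_2^2]
    \leq G_\phi+2\E[\ell_f(Z)]+2dL^2\E[\tau^2],
\end{align*}
where the last step inserts $f(\y_0,\tau)$ and uses~\eqref{eq:time lipschitz}. Adding $\E[\ell_f(Z)]+dL^2\E[\tau^2]$ to both sides gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}
\begin{proof}
Let $n=M\wedge N$ and $W=\inf_{f\in\F}\Eh[h_f]$. As an infimum of continuous functions of the $Z_{i,j}$, the quantity $W$ is measurable, and $W=\Eh[h_{\widehat{f}}]$ because $\widehat{f}$ is an ERM. By~\eqref{eq:time lipschitz} and convexity of the squared norm, $\|f(\bm{u},0)-\x_0\|_2^2\leq 3h_f(\bm{u},t,\bm{v})$ for all $f\in\F$ and all $(\bm{u},t,\bm{v})$. Hence
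\begin{align}
\label{eq:domination}
    \|\widehat{\x}_0-\x_0\|_2^2\leq\frac{1}{M}\sum_{j=1}^{M}\|\widehat{f}(\y_{0,j},0)-\x_0\|_2^2\leq 3\Eh[h_{\widehat{f}}]=3W .
\end{align}

Fix a deterministic $f\in\F$. Each coordinate of $f$ is bounded in absolute value by $L\sqrt{d+1}$, so $\|f(\bm{u},t)\|_2\leq L(d+1)$. Also, $\x_0=\E[\y_0]\in U$, so $\|\x_0\|_2\leq\sqrt{d}$. Thus $X_{i,j}=h_f(Z_{i,j})/b$ lies in $[0,1]$ almost surely. Reading the first index modulo $N$ and the second modulo $M$, we have
\begin{align*}
    \frac{nW}{b}\leq\frac{n}{MN}\sum_{j=1}^{M}\sum_{i=1}^{N}X_{i,j}
    =\frac{1}{MN}\sum_{j=1}^{M}\sum_{i=1}^{N}\left(\sum_{k=1}^{n}X_{i+k,j+k}\right).
\end{align*}
Since $n\leq N$ and $n\leq M$, no first index and no second index is repeated within an inner sum. Its $n$ terms are therefore i.i.d.\ by \textbf{(S2)}. Jensen's inequality and the bound $2^x\leq1+x$ on $[0,1]$ give
\begin{align*}
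    \E\bigl[2^{nW/b}\bigr]
    \leq\frac{1}{MN}\sum_{j=1}^{M}\sum_{i=1}^{N}\prod_{k=1}^{n}\E\bigl[2^{X_{i+k,j+k}}\bigr]
    \leq\bigl(1+\E[X_{1,1}]\bigr)^n
    \leq\exp\left(\frac{n}{b}\,\E[h_f(Z)]\right).
\end{align*}
The left-hand side does not depend on $f$. Taking the infimum over $f\in\F$ and using Proposition~\ref{prop:population}, we get $\E[2^{nW/b}]\leq e^{nA/b}$, where $A=3E_{\F}+3dL^2\E[\tau^2]+G_\phi$. By Markov's inequality, with probability at least $1-\delta$ we have $2^{nW/b}\leq e^{nA/b}/\delta$, that is,
\begin{align}
\label{eq:tail}
    W\log2\leq A+bs,\qquad\text{where } s=\frac{\log(1/\delta)}{n}.
\end{align}

If $s\leq1$, then \eqref{eq:main bound} follows from \eqref{eq:domination}, \eqref{eq:tail}, and $3/\log2<13/3$. If $s>1$, it follows from \eqref{eq:domination} and $W\leq b$. Finally, \eqref{eq:main bound} implies \eqref{eq:original bound}, because $b\geq d\geq1$ and $\min\{1,s\}\leq\sqrt{s}\leq\sqrt{n^{-1}\log(M/\delta)}$.
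\end{proof}

\end{document}
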